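\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\CD}[1]{{}^{C}\!D^{#1}_{c}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}

\title{A Short Convergence Proof for Fractional Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional gradient descent builds its search direction from Caputo derivatives. Aggarwal
proved that, with a terminal guided by the gradient, it converges linearly on smooth and
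strongly convex functions. This paper gives a short proof with the same hyperparameter ranges,
learning rates and constants. First, the mean value theorem shows that the fractional direction
is a diagonal matrix times the gradient. Then one bound on a matrix norm yields the single
dimensional, separable and general results together, along with a sharper contraction factor.
The same viewpoint also recovers Aggarwal's $O(1/T)$ rates for convex functions and for
H\"older smooth non-convex functions.
\end{abstract}

\section{Introduction}

A fractional derivative depends on a function over a whole interval, whereas smoothness and
convexity are statements about ordinary derivatives. A convergence proof for a fractional
descent method has to pass from one to the other. \citet{aggarwal} did this for a variant of the
method of \citet{shin}, which is based on the following derivative.

\begin{definition}[Caputo Derivative]
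For $f:\R\to\R$, a terminal $c\neq x$ and a non-integer order $\nu>0$, put $n=\lceil\nu\rceil$ and
\[
\CD{\nu}f(x)=\frac{\sgn(x-c)^{n-1}}{\Gamma(n-\nu)}\int_c^x\frac{f^{(n)}(y)}{|x-y|^{\nu-n+1}}\,dy .
\]
\end{definition}

The central result of \citet{aggarwal} is linear convergence for smooth and strongly convex
functions. It is stated there in three parts: Theorem~14 (one variable), Corollary~15 (sums of
functions of one variable) and Theorem~16 (general functions). Our purpose is to simplify its
proof. The contributions are the following.
\begin{enumerate}
\item Lemma~\ref{lem:diagonal} shows directly from the definition that the fractional direction
is the gradient multiplied by a diagonal matrix. This one lemma replaces the chain formed by
Theorem~5, Corollaries~9 and~10, Lemma~11 and Theorems~12 and~13 of \citet{aggarwal}. It needs
no integration by parts and no division into cases by sign.
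\item Theorem~\ref{thm:main} proves all three parts of the linear convergence result at once.
Each step multiplies the error by a matrix, whose norm we bound by the triangle inequality.
There are no cross terms to estimate, and co-coercivity of the gradient is not used.
Sections~\ref{sec:relation} and~\ref{sec:strong} contain the entire proof, which assumes only
calculus and linear algebra.
\item Theorems~\ref{thm:convex} and~\ref{thm:holder} recover the $O(1/T)$ results
(Theorems~17, 18 and~20 there), again with the original constants. The main proof does not
depend on them.
\end{enumerate}

\section{Related Work}

The operator studied here is due to \citet{shin}. In order to evaluate it by Gauss--Jacobi
quadrature, they rewrote it as a weighted integral over a fixed interval; see also
\citet{sobotka}. Formula~\eqref{eq:average} below is a signed form of their change of variables.
\citet{aggarwal} instead starts from an integration by parts adapted from \citet{hai}. The
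choice of terminal, the constants $K_1,K_2,K$ and the statements of the convergence theorems are
all Aggarwal's. The content of Lemma~\ref{lem:diagonal} is that of Theorems~12 and~13 there, at
this choice of terminal. Its diagonal form appears there for quadratic functions (Section~7.2)
and, in one variable, in the limit $\alpha\to1$ (Section~4.1).

Our other ingredient comes from ordinary gradient descent. Expressing the gradient through an
averaged Hessian is a classical device \citep{polyak}, and so is the study of gradients with
bounded relative error. Such errors were later analyzed by \citet{lessard}, \citet{deklerk} and
\citet{gannot}. The norm bound~\eqref{eq:norm} belongs to this tradition, and we do not claim it
as new. For example, the rate $1-\mu/L+r$ for step $1/L$ and relative error $r$ appears in
\citet[Theorem~3.27]{anagnostides}. Closest in spirit is \citet{uschmajew}, who simplify the
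analysis of inexact gradients by treating each step as a variable metric step. Their estimates
concern function values and rest on a known sharp rate for gradient descent, whereas the theorem
considered here contracts the Euclidean distance at every step.

Other fractional methods have been analyzed by \citet{liu} through linear matrix inequalities,
by \citet{shaw} with an Armijo line search, and by \citet{lee} with a memory of past gradients.
These works concern different iterations. We know of no earlier proof of Aggarwal's theorems
apart from the original one.

\section{Relating the Fractional Direction and the Gradient}\label{sec:relation}

Throughout, $\norm{\cdot}$ is the Euclidean norm or its operator norm. A function
$f:\R^k\to\R$ is $L$-smooth and $\mu$-strongly convex when, for all $x$ and $y$,
\[
\tfrac{\mu}{2}\norm{y-x}^2\le f(y)-f(x)-\dotp{\nabla f(x)}{y-x}\le\tfrac{L}{2}\norm{y-x}^2 .
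\]
For twice differentiable $f$, letting $y\to x$ gives $\mu\mI\preceq\nabla^2f\preceq L\mI$.
Plain convexity is the case $\mu=0$. We call $f$ \emph{separable} if
$f(x)=\sum_i f_i(x^{(i)})$. Every function of one variable is separable.

Fix $\alpha\in(0,1)$ and $\beta\in\R$. In one variable, the fractional direction is
\[
\delta_cf(x)=\frac{\CD{\alpha}f(x)+\beta|x-c|\,\CD{1+\alpha}f(x)}{\CD{\alpha}x},
\]
with the limiting value $f'(x)$ at $c=x$. In $k$ variables, the $i$th entry of $\delta_cf(x)$ is
this expression in the $i$th variable, with terminal $c^{(i)}$ and the other variables frozen.

The three Caputo derivatives above have the same kernel $|x-y|^{-\alpha}/\Gamma(1-\alpha)$, so
the quotient is an average. Writing $h=x-c$ and substituting $y=x-sh$, we get
\begin{equation}\label{eq:average}
\delta_cf(x)
=\frac{\int_c^x\bigl(f'(y)+\beta hf''(y)\bigr)|x-y|^{-\alpha}\,dy}{\int_c^x|x-y|^{-\alpha}\,dy}
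=\E\bigl[f'(x-Sh)+\beta hf''(x-Sh)\bigr],
\end{equation}
where $S$ has density $(1-\alpha)s^{-\alpha}$ on $(0,1)$. Define
\[
\gamma=\E S=\frac{1-\alpha}{2-\alpha},\qquad
K_1=\frac{L+\mu}{2}(\beta-\gamma),\qquad
K_2=\frac{L-\mu}{2}(|\beta|+\gamma).
\]
For either sign of $\beta$, these are the constants of \citet{aggarwal}.

\begin{lemma}\label{lem:diagonal}
Let $f:\R^k\to\R$ be twice differentiable with $\mu\mI\preceq\nabla^2f\preceq L\mI$, and let
$x-c=-\lambda\nabla f(x)$. Put $a=1-K_1\lambda$ and $b=K_2|\lambda|$. Then
\[
\delta_cf(x)=\mD\nabla f(x)
\]
for a diagonal matrix $\mD$ with diagonal entries in $[a-b,a+b]$.
\end{lemma}

\begin{proof}
Each coordinate can be treated alone, so take $k=1$. For $h\neq0$, the mean value theorem puts
$(f'(x)-f'(x-Sh))/h$ in $[\mu S,LS]$. Hence \eqref{eq:average} gives
\[
\delta_cf(x)=f'(x)+h(\beta u-\gamma v)=\bigl(1-\lambda(\beta u-\gamma v)\bigr)f'(x)
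\]
for some $u,v\in[\mu,L]$. For $h=0$ this holds with any $u,v$. Both $u$ and $v$ are within
$\frac{L-\mu}{2}$ of $\frac{L+\mu}{2}$, so $\beta u-\gamma v$ is within $K_2$ of $K_1$.
\end{proof}

\section{Smooth and Strongly Convex Functions}\label{sec:strong}

\subsection{The Descent Method}

Given learning rates $\eta_t$ and real numbers $\lambda_t$, the method is
\begin{equation}\label{eq:method}
x_{t+1}=x_t-\eta_t\,\delta_{c_t}f(x_t),\qquad x_t-c_t=-\lambda_t\nabla f(x_t).
\end{equation}
As in Lemma~\ref{lem:diagonal}, we abbreviate $a_t=1-K_1\lambda_t$ and $b_t=K_2|\lambda_t|$.

\subsection{Convergence Result}

\begin{theorem}[Aggarwal]\label{thm:main}
Let $0<\mu\le L$ and $0<\phi<2$, and let $x^*$ minimize a twice differentiable, $L$-smooth,
$\mu$-strongly convex function $f:\R^k\to\R$. Run \eqref{eq:method} in either of two settings.
\begin{itemize}
\item[(i)] $f$ is arbitrary, $\dfrac{\phi a_t}{L}-\dfrac{2b_t}{\mu}>0$ and
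$\eta_t=\dfrac{\phi a_t/L-2b_t/\mu}{(a_t+b_t)^2}$. Here put $\sigma_t=a_t$.
\item[(ii)] $f$ is separable, $a_t-b_t>0$ and
$\eta_t=\dfrac{\phi(a_t-b_t)}{L(a_t+b_t)^2}$. Here put $\sigma_t=a_t-b_t$.
\end{itemize}
Then every step satisfies
\begin{equation}\label{eq:rate}
\norm{x_{t+1}-x^*}^2\le\bigl[1-(2-\phi)\mu\sigma_t\eta_t\bigr]\norm{x_t-x^*}^2 .
\end{equation}
\end{theorem}

\begin{proof}
We drop the index $t$ from the parameters. Since $\nabla f$ is Lipschitz and vanishes at $x^*$,
the fundamental theorem of calculus gives $\nabla f(x_t)=\mH(x_t-x^*)$, where
$\mH=\int_0^1\nabla^2f(x^*+s(x_t-x^*))\,ds$ is symmetric with eigenvalues in $[\mu,L]$.
By Lemma~\ref{lem:diagonal},
\[
x_{t+1}-x^*=(\mI-\eta\mD\mH)(x_t-x^*).
\]
Let $m=a\mu-bL$ in (i), $m=(a-b)\mu$ in (ii), and $M=(a+b)L$ in both. The hypotheses and
$\phi<2$ give $0<m\le M$. We claim that
\begin{equation}\label{eq:norm}
\norm{\mI-\eta\mD\mH}\le\max\{1-\eta m,\ \eta M-1\}.
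\end{equation}
In (ii), this holds because $\mD\mH$ is diagonal with diagonal entries in $[m,M]$. In (i), it is
the triangle inequality:
\[
\norm{\mI-\eta\mD\mH}\le\norm{\mI-\eta a\mH}+\eta\norm{\mD-a\mI}\,\norm{\mH}
\le\max\{1-\eta a\mu,\ \eta aL-1\}+\eta bL .
\]
It remains to insert the value of $\eta$. In both settings,
\[
\eta mM\le\eta\mu L(a+b)^2=2m-(2-\phi)\mu\sigma ,
\]
so $m(2-\eta M)\ge(2-\phi)\mu\sigma>0$. Therefore, for $z\in\{m,M\}$,
\[
(1-\eta z)^2=1-\eta z(2-\eta z)\le1-\eta m(2-\eta M)\le1-(2-\phi)\mu\sigma\eta .
\]
Squaring \eqref{eq:norm} now gives \eqref{eq:rate}.
\end{proof}

Written out, the factors in (i) and (ii) are
\[
1-\frac{(2-\phi)\mu a_t\,(\phi a_t/L-2b_t/\mu)}{(a_t+b_t)^2}
\qquad\text{and}\qquad
1-(2-\phi)\phi\,\frac{\mu}{L}\Bigl(\frac{a_t-b_t}{a_t+b_t}\Bigr)^2 .
\]
The first is exactly that of Theorem~16 of \citet{aggarwal}, and the second is exactly that of
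Theorem~14 and Corollary~15. Since $\sigma_t\eta_t\le\phi/L$ and $\phi(2-\phi)\le1$, neither is
below $1-\mu/L$, which is the comparison with gradient descent made in those statements. The
intermediate bound \eqref{eq:norm} is sharper. At $\lambda_t=0$ and $\phi=1$, for instance, it
gives $(1-\mu/L)^2$ in place of $1-\mu/L$.

The original statements also ask that the quantity assumed positive in (i) or (ii), call it
$N_t$, exceed a fixed $\epsilon>0$. Inequality~\eqref{eq:rate} does not need this margin, whose
role is to keep the factor away from $1$ as $t$ varies. Indeed, $\sigma_t\eta_t$ is at least a
constant times $N_t^2/(a_t+b_t)^2$, and both $N_t$ and $a_t+b_t$ are affine in $\lambda_t$ on
each side of $0$. So the margin bounds this ratio away from $0$, except when $\lambda_t$ is
unbounded along a half-line on which $N_t$ is constant. In that borderline case the factor can
approach $1$, here as in the original statements.

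\section{Smooth and Convex Functions}\label{sec:convex}

We keep the method \eqref{eq:method} and set $\mu=0$ in $K_1$ and $K_2$. By
Lemma~\ref{lem:diagonal}, it is enough to understand a gradient step in which each coordinate
has its own learning rate.

\begin{theorem}[Aggarwal]\label{thm:convex}
Let $x^*$ minimize a twice differentiable, $L$-smooth, convex function $f:\R^k\to\R$. Run
\eqref{eq:method} in either of two settings.
\begin{itemize}
\item[(i)] $f$ is arbitrary, $a_t=s_tb_t$ with $s_t>2+\sqrt5$, and $\eta_t=1/(La_tw_t)$, where
the numbers $w_t=\frac{(s_t+1)^2}{s_t^2-4s_t-1}$ satisfy $w_{t+1}+2/s_{t+1}\le w_t$. Here put
$C=\frac12(w_0+2/s_0)$.
\item[(ii)] $f$ is separable, $\lambda_t$ is constant with $a>\frac{\sqrt2+1}{\sqrt2-1}\,b$, and
$\eta_t=\eta=\frac1L\bigl[\frac{2(a-b)}{(a+b)^2}-\frac1{a-b}\bigr]$. Here put
$\rho=\frac{a-b}{a+b}$ and $C=1/(4\rho^2-2)$.
\end{itemize}
Then the average $\bar x_T$ of $x_1,\dots,x_T$ satisfies
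\[
f(\bar x_T)-f(x^*)\le\frac{CL\norm{x_0-x^*}^2}{T}.
\]
\end{theorem}

\begin{proof}
Both cases come from summing the same one-step inequality; see Appendix~\ref{app:convex}.
\end{proof}

These are Theorems~18 and~17 of \citet{aggarwal}. The condition $s_t>2+\sqrt5$ is printed there
only for $t=0$, but the proof there assumes it for every $t$ so that the learning rates are
positive.

\section{Smooth and Non-Convex Functions}\label{sec:holder}

For $p>0$, a function $f$ is $(L,p)$-H\"older smooth when, for all $x$ and $y$,
\begin{equation}\label{eq:holder}
|f(y)-f(x)-\dotp{\nabla f(x)}{y-x}|\le\frac{L}{1+p}\sum_i|y^{(i)}-x^{(i)}|^{1+p}.
\end{equation}
In this setting the direction is $\delta^p_cf(x)=|x-c|^{1-p}\,\CD{\alpha}f(x)/\CD{\alpha}x$,
again taken in each coordinate. A coordinate whose partial derivative vanishes is left
unchanged. Put $K=L\,\E S^p=\frac{L(1-\alpha)}{1+p-\alpha}$.

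\begin{theorem}[Aggarwal]\label{thm:holder}
Let $f:\R^k\to\R$ be continuously differentiable, satisfy \eqref{eq:holder}, and be bounded below
by $f^*$. Run $x_{t+1}=x_t-\eta\,\delta^p_{c_t}f(x_t)$ with the following choices.
\begin{itemize}
\item $|x_t^{(i)}-c_t^{(i)}|=\lambda|\partial_if(x_t)|^{1/p}$, where $0<\lambda<K^{-1/p}$.
\item $\eta>0$ is small enough that
$\psi=\eta\bigl(\lambda^{1-p}-K\lambda-\frac{L}{1+p}\eta^p(\lambda^{1-p}+K\lambda)^{1+p}\bigr)$
is positive.
\end{itemize}
Then
\[
\min_{0\le t\le T}\ \sum_i|\partial_if(x_t)|^{1+1/p}\le\frac{f(x_0)-f^*}{(T+1)\psi}.
\]
\end{theorem}

\begin{proof}
Formula~\eqref{eq:average} again determines each coordinate of the direction up to a bounded
factor, and \eqref{eq:holder} then gives descent; see Appendix~\ref{app:holder}.
\end{proof}

This is Theorem~20 of \citet{aggarwal}, whose upper bound on $\eta$ is equivalent to $\psi>0$.

\section{Future Directions}

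The proof of Theorem~\ref{thm:main} treats $\mD$ and $\mH$ as unrelated, although both are built
from averages of second derivatives of $f$. A proof that the fractional method beats gradient
descent would have to use this relation. \citet[Section~7.2]{aggarwal} studies the question for
quadratic functions, where $\mH$ is constant, and we have not revisited that analysis. It would
be useful to find conditions on the variation of the Hessian under which $\mD\mH$ is better
conditioned than $\mH$.

In summary, the linear rate rests on two facts: a normalized Caputo derivative is an average of
ordinary derivatives, and a terminal guided by the gradient turns that average into a diagonal
rescaling of the gradient.

\appendix

\section{Deferred Proof from Section~\ref{sec:convex}}\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Like the original proof, this is a form of the usual telescoping argument for gradient descent.
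Let $0\le r<1$ and $0<\tau L\le\frac{1-r}{1+r}$. Consider a step $x^+=x-\mQ\nabla f(x)$, where
$\mQ$ is diagonal with diagonal entries $q_i\in[\tau(1-r),\tau(1+r)]$. We first show that
\begin{equation}\label{eq:onestep}
2\tau\bigl(f(x^+)-f(x^*)\bigr)\le(1+2\tau rL)\norm{x-x^*}^2-\norm{x^+-x^*}^2 .
\end{equation}
Write $e=x-x^*$, $g=\nabla f(x)$ and $d=\mQ g$. Convexity and smoothness give
$f(x^+)-f(x^*)\le\dotp{g}{e-d}+\frac L2\norm{d}^2$. Hence
\[
2\tau\bigl(f(x^+)-f(x^*)\bigr)+\norm{e-d}^2-\norm{e}^2
\le2\dotp{\tau g-d}{e}+\sum_iq_i\bigl((1+\tau L)q_i-2\tau\bigr)g_i^2 .
\]
The sum is at most $0$ because $(1+\tau L)(1+r)\le2$. Also
$\norm{\tau g-d}\le\tau r\norm{g}\le\tau rL\norm{e}$. This proves \eqref{eq:onestep}.

In (i), Lemma~\ref{lem:diagonal} lets us take $\tau=\eta_ta_t=1/(Lw_t)$ and $r=1/s_t$, since
$1/w_t\le\frac{s_t^2-1}{(s_t+1)^2}=\frac{1-r}{1+r}$. Multiplying \eqref{eq:onestep} by $w_t$ gives
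\[
\tfrac2L\bigl(f(x_{t+1})-f(x^*)\bigr)\le(w_t+2/s_t)\norm{x_t-x^*}^2-w_t\norm{x_{t+1}-x^*}^2 .
\]

In (ii), the hypothesis gives $1/\sqrt2<\rho\le1$. Thus $\eta(a-b)L=2\rho^2-1>0$ and
$\eta(a+b)L=2\rho-1/\rho\le1$. By Lemma~\ref{lem:diagonal}, each coordinate takes an ordinary
gradient step on $f_i$ with some learning rate $\tau\in[(2\rho^2-1)/L,\,1/L]$. Applying
\eqref{eq:onestep} to each $f_i$ with $r=0$ and adding gives
\[
\tfrac{4\rho^2-2}{L}\bigl(f(x_{t+1})-f(x^*)\bigr)\le\norm{x_t-x^*}^2-\norm{x_{t+1}-x^*}^2 .
\]

In either case, sum over $0\le t<T$, using $w_{t+1}+2/s_{t+1}\le w_t$ in (i). This yields
$\sum_{t=1}^T(f(x_t)-f(x^*))\le CL\norm{x_0-x^*}^2$, and Jensen's inequality completes the proof.
\end{proof}

\section{Deferred Proof from Section~\ref{sec:holder}}\label{app:holder}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
First work in one coordinate, with $h=x-c\ne0$. Formula~\eqref{eq:average} with $\beta=0$
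involves only $f'$, and gives $\delta^p_cf(x)=|h|^{1-p}\,\E f'(x-Sh)$. For $0\le u\le1$,
inequality \eqref{eq:holder} at $y=x-uh$ can be written as
\[
\Bigl|\int_0^u\bigl(f'(x-sh)-f'(x)\bigr)\,ds\Bigr|\le L|h|^p\int_0^us^p\,ds .
\]
Such a comparison survives the insertion of a decreasing weight (Hardy's lemma). Explicitly, put
$u=\min\{1,z^{-1/\alpha}\}$ and integrate over $z>0$. By Fubini's theorem, each $\int_0^u ds$
becomes $\int_0^1s^{-\alpha}ds$, so
\[
|\E f'(x-Sh)-f'(x)|\le L|h|^p\,\E S^p=K|h|^p .
\]
Now let $g=\nabla f(x_t)$. In the $i$th coordinate we have $|h|^p=\lambda^p|g_i|$. So the $i$th
entry of $\delta^p_{c_t}f(x_t)$ is $d_i\sgn(g_i)|g_i|^{1/p}$, where
$|d_i-\lambda^{1-p}|\le K\lambda<\lambda^{1-p}$. We finish as in \citet{berger} and
\citet{aggarwal}. By \eqref{eq:holder},
\[
f(x_t)-f(x_{t+1})\ge\sum_i\Bigl(\eta d_i-\frac{L}{1+p}(\eta d_i)^{1+p}\Bigr)|g_i|^{1+1/p}
\ge\psi\sum_i|g_i|^{1+1/p}.
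\]
Summing over $0\le t\le T$ and using $f(x_{T+1})\ge f^*$ proves the theorem.
\end{proof}

\end{document}
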